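# Strong Differential Privacy with Correlated Actuator Noise Makes Generic Convex Linear-Quadratic Dynamic Games Nearly Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiu and Hale showed that privacy noise can lower an agent's cost in a linear-quadratic (LQ) dynamic game with nonconvex objectives. We determine how much privacy can help when all objectives are convex. Agents release their states through the usual Gaussian mechanism, and strategies depend only on these releases. We add one ingredient: each actuator adds a hidden, data-independent dither that is correlated with the privacy noise, and costs are charged on the input actually applied. For almost every game with at least two agents and no more inputs than states, and every sufficiently large noise variance $\sigma^2$, we construct a dither under which the $T$-stage game has a unique pure Nash equilibrium. Its social cost exceeds the *non-private, cooperative* optimum by $O(T/\sigma^2+\log T)$. The price of anarchy is thus $1+O(\epsilon^2+T^{-1}\log T)$, a bound that improves as privacy gets stronger. Both terms are unavoidable among Gaussian schemes with affine equilibria, and in that class near-efficiency requires that agents be almost unable to predict their own marginal costs.

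## I. Introduction

Agents that share a dynamical system lose performance in two ways. They pursue their own objectives, which creates a price of anarchy. They also perturb the data they share, which creates a cost of privacy. In differentially private filtering and cooperative control, the second loss grows as privacy is strengthened [2], [3].

Chiu and Hale [1] studied both effects in an LQ game in which a cloud computes equilibrium strategies from privatized data. They proved that reference noise has a nonnegative cost when objectives are convex, and that it can benefit an agent whose state penalty is not positive semidefinite. They left the selection of the noise open. Their result raises a basic question: how much of the loss due to strategic behavior can privacy noise recover?

We show that it can recover asymptotically all of it, if the noise is also fed to the actuators. Suppose the agents release $y=x+v$, the cloud commands $u=Ly$, and the actuators add $d=-Lv$. The plant then receives the noiseless feedback $Lx$. When $v$ is large, a strategy learns little about $x$, and it must keep sending $Ly$ to cancel the dither. Three obstacles remain. The releases still leak information that an agent can exploit, an agent can profitably shift its mean input without any information, and other equilibria may exist. Our construction removes all three.

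Several ingredients have precedents. Privacy noise on both outputs and inputs appears in [4], [5], and Hayati et al. [6] remove privacy noise by decoding at the user. These works have no strategic agents. The closest idea is due to Hubáček and Park [7], whose players benefit from encrypting their own actions. Their protocol implements the coarse correlated equilibria of a finite one-shot game, including the inefficient ones. Welfare gains from designed information are studied in [8], [9]. Pai et al. [10] show that strongly private monitoring destroys cooperation in repeated games with bounded payoffs and fixed discounting. We also borrow three classical ideas: process noise removes informational nonuniqueness [11, Ch. 6], affine reactions can supply incentives [12], and incentives are cheapest when spread over time [13].

We make three contributions.

1. For controllable games with convex costs that satisfy explicit nondegeneracy conditions, we implement stabilizing affine policies as *unique* pure Nash equilibria, with cost error $O(T/\sigma^2+\log T)$ for each agent (Thm. 1).
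2. Under the same conditions, we deduce that the price of anarchy tends to one as privacy strengthens and the horizon grows. Strong privacy benefits *every* agent unless the non-private equilibrium is already efficient in steady state (Cors. 1 and 2).
3. For Gaussian schemes with affine equilibria, we prove matching lower bounds and show that both privacy and dither are necessary (Thm. 2). All the nondegeneracy conditions hold for almost every game with at least two agents and no more inputs than states (Prop. 2).

As in [1], strategies see only the released outputs. Unlike [1], we need shared randomness, distributed before the game and hidden from the strategies. Privacy holds against observers of the outputs and commands, but not against a party that reads the dither.

### A. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $|x|_Q^2=x^\top Qx$. A signal without a time index is stacked over time, and $f_{\ge s}$ is its restriction to times $t\ge s$. Bold matrices act on stacked signals. A map is *causal* if its output at time $t$ depends only on its input up to time $t$. The matrix $\Pi^i$ projects $\mathbb R^m$ onto Agent $i$'s input coordinates. The constants $C,\kappa>0$ and $\rho\in(0,1)$ may change between lines. They depend only on the game and the target policy, and never on $T$ or the privacy noise.

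## II. Preliminaries

### A. Dynamic LQG Games with Dither

There are $N$ agents, with joint state $x_t=(x_t^1,\dots,x_t^N)\in\mathbb R^n$ for $0\le t\le T$ and joint command $u_t=(u_t^1,\dots,u_t^N)\in\mathbb R^m$ for $0\le t<T$. The system is

$$x_0=w_0+d_{\rm in},\quad x_{t+1}=Ax_t+Ba_t+w_{t+1},\quad a_t=u_t+d_t,\quad y_t=x_t+v_t. \tag{1}$$

The variables $w_0\sim\mathcal N(0,X_0)$, $w_t\sim\mathcal N(0,\Sigma_w)$ for $t\ge1$, and $v_t^i\sim\mathcal N(0,(\sigma^i)^2I)$ are independent, with $X_0,\Sigma_w\succ0$. Let $\mathbf W=\operatorname{Cov}(w)$, $\mathbf V=\operatorname{Cov}(v)$ and $\sigma=\min_i\sigma^i$.

A *dither* $(d_{\rm in},d)$ is a linear function of the whole sequence $v$, so it can be drawn before any data exist. Our initial offset $d_{\rm in}$ has variance $O(\sigma^{-2})$ and can be produced by running the actuators for $n$ steps before the game.

Given a public reference $r\in\mathbb R^n$ and $R^i=\operatorname{diag}\{R^{i1},\dots,R^{iN}\}$, Agent $i$ minimizes $J^i=\mathbb E\,\ell^i$, where

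$$\ell^i=\sum_{t=0}^{T}|x_t-r|^2_{Q^i}+\sum_{t=0}^{T-1}|a_t|^2_{R^i}. \tag{2}$$

**Definition 1 (Nash Equilibrium).** A strategy of Agent $i$ is a causal Borel map $\gamma^i:y\mapsto u^i$. A profile $\gamma$ is a *Nash equilibrium* if all costs are finite and no agent can lower its cost by changing its own strategy. The equilibrium is *unique* if all equilibria generate the same commands almost surely.

This is the finite-horizon form of [1, Def. 2]. A deviation reaches the other strategies only through $y$.

**Assumption 1.** The pair $(A,B)$ is controllable, and $Q^i\succ0$, $R^{ii}\succ0$, $R^{ij}\succeq0$ for all $i,j$.

### B. The Non-Private Equilibrium and Target Policies

Starting from $Z_T^i=Q^i$, define

$$\begin{aligned}
\Phi_t&=\textstyle\sum_i\Pi^i(R^i+B^\top Z^i_{t+1}B),\qquad L_t=-\Phi_t^{-1}\sum_i\Pi^iB^\top Z^i_{t+1}A,\\
Z_t^i&=Q^i+L_t^\top R^iL_t+(A+BL_t)^\top Z_{t+1}^i(A+BL_t).
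\end{aligned}\tag{3}$$

**Assumption 2.** For every horizon, all the matrices $\Phi_t$ are invertible.

This is also assumed in [1]. It implies that the game with $v=0$ has a feedback Nash equilibrium $a_t=L_tx_t+l_t$ [11, Cor. 6.1], which we call the *non-private equilibrium*. For tracking problems we also need the agents to affect one another.

**Assumption 3.** The matrix $B$ has full column rank. For every horizon and every $i$, the non-private equilibrium satisfies $\mathbb E[R^ia_{T-1}+B^\top Q^i(x_T-r)]\ne0$.

A *target* $\pi$ is a policy $a_t=a^\circ+L(x_t-x^\circ)$ such that $x^\circ=Ax^\circ+Ba^\circ$ and $F=A+BL$ is Schur stable. Let $(x^\pi,a^\pi)$ be its trajectory with $d_{\rm in}=0$. Let $J^i_T(\pi)$ be the resulting costs and $\bar J^i(\pi)=\lim_T J_T^i(\pi)/T$. Let $X=FXF^\top+\Sigma_w$ and $Z^i=Q^i+L^\top R^iL+F^\top Z^iF$, and set

$$\begin{aligned}
p^i&=R^ia^\circ+B^\top(I-F^\top)^{-1}\big(Q^i(x^\circ-r)+L^\top R^ia^\circ\big),\\
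M^i&=R^iL+B^\top Z^iF,\qquad \Gamma^i=\Pi^iM^i.
\end{aligned}\tag{4}$$

Under $\pi$, half of Agent $i$'s long-run marginal cost of the input at time $t$ is $p^i+M^i(x_t-x^\circ)$. We have $p^i=0$ exactly when $(x^\circ,a^\circ)$ minimizes Agent $i$'s stage cost over all steady states.

### C. Background on Differential Privacy

Two trajectories of Agent $i$ are *adjacent* if their Euclidean distance is at most $b^i$. A mechanism $\mathcal M$ is $(\epsilon^i,\delta^i)$-*differentially private* if $\mathbb P[\mathcal M(x^i)\in S]\le e^{\epsilon^i}\mathbb P[\mathcal M(\hat x^i)\in S]+\delta^i$ for all adjacent $x^i,\hat x^i$ and Borel sets $S$. Let $\mathcal Q$ denote the Gaussian tail function.

**Proposition 1 ([2, Thm. 3]).** For $\epsilon^i>0$ and $\delta^i\in(0,\frac12)$, adding i.i.d. Gaussian noise to $x^i$ is $(\epsilon^i,\delta^i)$-differentially private if its standard deviation is at least

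$$\sigma^i_{\rm DP}=\frac{b^i}{2\epsilon^i}\Big(\mathcal Q^{-1}(\delta^i)+\sqrt{\mathcal Q^{-1}(\delta^i)^2+2\epsilon^i}\Big).$$

## III. Differentially Private Nash Equilibria under Dither

### A. Implementing a Target Policy

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\pi$ be a target satisfying one of the following:

- *(Regulation)* $r=0$, $x^\circ=0$ and $a^\circ=0$.
- *(Tracking)* Assumption 3 holds and $p^i\neq0$ for all $i$.

Then there are $\beta,C>0$ such that, whenever $T\ge n+1$ and $\sigma^2\ge4\beta$, some dither has the following properties.

(a) The game has a unique Nash equilibrium, and this equilibrium is affine.

(b) At equilibrium, $|J^i-J^i_T(\pi)|\le C(T/\sigma^2+\log T)$ for every $i$. In the regulation case the term $\log T$ is absent.

(c) At equilibrium, $y_{0:t}$ is independent of $(x_{\ge t},a_{\ge t})$ for every $t$.

(d) Let $x^{\rm nom}$ be the trajectory that the equilibrium strategies generate when $v=0$. If $(\sigma^i)^2\ge(\sigma^i_{\rm DP})^2+3\beta$, then under every strategy profile the transcript $(y,u)$ is $(\epsilon^i,\delta^i)$-differentially private for Agent $i$'s part of $x^{\rm nom}$.

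The output map $x^i\mapsto x^i+v^i$ is unchanged from [1], so Prop. 1 applies to it directly. Part (d) gives a guarantee that also accounts for the dither's effect on the state.

### B. Construction of the Dither

We prove Thm. 1 through four lemmas. With terms of index $-1$ set to zero, define

$$(\mathbf Ax)_t=x_t-Ax_{t-1},\quad(\mathbf Ba)_t=Ba_{t-1},\quad(\mathbf Lx)_t=Lx_t,\quad\mathbf F=\mathbf A-\mathbf B\mathbf L,$$

and write $\iota d_{\rm in}=(d_{\rm in},0,\dots,0)$. By (1), the *residual*

$$\eta:=\mathbf Ay-\mathbf Bu=w+\mathbf Av+\mathbf Bd+\iota d_{\rm in} \tag{5}$$

is a nondegenerate Gaussian vector that no strategy can influence.

We measure inputs by their offset from the target, $c_t=a_t-a^\circ-L(x_t-x^\circ)$. For fixed $(w,d_{\rm in})$, a change $\Delta c$ changes $\ell^i$ by

$$2\langle g^i,\Delta c\rangle+\Delta c^\top\mathbf H^i\Delta c, \tag{6}$$

and changes $g^i$ by $\mathbf H^i\Delta c$. Here $\mathbf H^i\succeq0$ is deterministic and, with $a_T=0$,

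$$g^i_t=R^ia_t+B^\top\sum_{\tau=t+1}^T(F^\top)^{\tau-t-1}\big(Q^i(x_\tau-r)+L^\top R^ia_\tau\big). \tag{7}$$

A *plan* is a pair $(\bar c,\mathbf k)$ with $\mathbf k$ a causal matrix. Its *nominal trajectory* is obtained from $c=\bar c+\mathbf kw$ and $d_{\rm in}=0$:

$$x^{\rm nom}=\bar x+\mathbf Xw,\quad a^{\rm nom}=\bar a+\mathbf Kw,\quad \mathbf X=\mathbf F^{-1}(I+\mathbf B\mathbf k),\quad\mathbf K=\mathbf L\mathbf X+\mathbf k.$$

The matrix $\mathbf X$ has a causal inverse, $\mathbf A\bar x=\mathbf B\bar a$, and $\mathbf A\mathbf X-\mathbf B\mathbf K=I$. The *profile of the plan* is

$$\gamma^\star(y)=\bar a+\mathbf K\mathbf X^{-1}(y-\bar x).$$

Let $\bar g^i$ be the mean of $g^i$ along the nominal trajectory, which depends only on $\bar c$. Put $\mathbf D=I+\mathbf k\mathbf B$ and, applying $\Pi^i$ at each time,

$$f(\bar c,\mathbf k)=\sum_i\Pi^i\mathbf D^\top\bar g^i,\qquad\boldsymbol\Phi=\sum_i\Pi^i\mathbf D^\top\mathbf H^i.$$

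The plan is *balanced* if $f(\bar c,\mathbf k)=0$. It is *regular* if, for every $s$, the principal submatrix of $\boldsymbol\Phi$ indexed by times $t\ge s$ is invertible.

The first lemma describes all unilateral deviations.

**Lemma 1.** Under any profile, $y_{0:t}$ and $\eta_{0:t}$ determine each other, and $u=\phi(\eta)$ for a causal Borel map $\phi$. The commands that Agent $i$ can bring about by deviating are exactly

$$u=\phi(\eta+\mathbf Bh)+h, \tag{8}$$

where each $h_t=\Pi^ih_t$ is a Borel function of $\eta_{0:t}$. For the profile of a plan, $\phi(\eta)=\bar a+\mathbf K\eta$, and the deviation changes $c$ by $\mathbf Dh$.

*Proof.* See App. B. ∎

The second lemma removes the leak exactly. The dither shifts the state slightly *in advance*, in a direction opposite to what the next release would otherwise reveal.

**Lemma 2.** Under Assumption 1, for each $C_0$ there are $\beta,C>0$ with the following property. For every plan with $\|\mathbf k\|\le C_0$, and whenever $\sigma^2\ge4\beta$, there is a dither such that:

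(i) $\eta=w+\mathbf X^{-1}\zeta$, where $\zeta$ is centered Gaussian, independent of $w$, and $\operatorname{Cov}(\zeta)\succeq\mathbf V-3\beta I$;

(ii) under $\gamma^\star$, $(x,a)$ has mean $(\bar x,\bar a)$, and $(x_{\ge t},a_{\ge t})$ is independent of $\eta_{0:t}$ for every $t$;

(iii) under $\gamma^\star$, each cost is within $CT/\sigma^2$ of its nominal value.

*Proof.* See App. C. ∎

**Lemma 3.** Suppose Assumption 1 holds. With the dither of Lemma 2, the profile of a balanced plan is a Nash equilibrium. Whenever the profile of a regular plan is a Nash equilibrium, including when $v=0$, it is the unique one.

*Proof.* See App. D. ∎

The last lemma deters shifts of the mean. Each residual triggers a reaction that is spread over the remaining horizon.

**Lemma 4.** Under the hypotheses of Thm. 1, for every $T\ge n+1$ there is a balanced and regular plan with $\|\mathbf k\|\le C$ whose nominal costs are within $C\log T$ of $J_T^i(\pi)$. In the regulation case they can be made arbitrarily close to $J^i_T(\pi)$.

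*Proof.* See App. E. ∎

*Proof of Thm. 1.* Apply Lemma 2 to the plan from Lemma 4. Lemma 3 gives (a). Lemmas 2(iii) and 4 give (b), and Lemmas 1 and 2(ii) give (c). For (d), the transcript is a function of $\eta=\mathbf X^{-1}(x^{\rm nom}+\zeta-\bar x)$. By Lemma 2(i), $\zeta$ is distributed as white noise of covariance $\mathbf V-3\beta I$ plus independent Gaussian noise. The transcript is therefore a post-processing of the mechanism in Prop. 1. ∎

**Remark 1.** In the regulation case, the same outcome is also the feedback equilibrium when past commands are public, as they are to the filter in [1]. Let stars denote the outcome of Thm. 1, and write $u=u^\star+\Delta u$ and $x=x^\star+\Delta x$. At time $t$, the pair $(\Delta x_t,\Delta u_t)$ is known, while $(x^\star_t,a^\star_t)$ has zero conditional mean. All cross terms in the costs vanish. What remains is the noiseless game in $(\Delta x,\Delta u)$ started at the origin, whose feedback equilibrium gives $\Delta u=0$.

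## IV. Cost of Privacy

### A. How Negative Can the Cost of Privacy Be?

Fix positive weights $\lambda_i$ summing to one. A superscript $\lambda$ denotes a weighted sum, as in $J^\lambda=\sum_i\lambda_iJ^i$. Let $J^{\rm opt}_T$ be the least value of $J^\lambda$ attainable by a single controller that observes the state exactly, with no privacy noise or dither. The *regret* of an equilibrium is $\mathcal R=J^\lambda-J^{\rm opt}_T$.

The *optimal target* uses the LQR gain $L$ of $(A,B,Q^\lambda,R^\lambda)$ and the steady state minimizing $|x^\circ-r|^2_{Q^\lambda}+|a^\circ|^2_{R^\lambda}$. Its optimality conditions are $M^\lambda=0$ and $p^\lambda=0$.

**Corollary 1.** Suppose Thm. 1 applies to the optimal target. Then its unique equilibrium has $\mathcal R\le C(T/\sigma^2+\log T)$. In particular, fix $\delta^i,b^i$, let $\epsilon=\max_i\epsilon^i$, and take $(\sigma^i)^2=(\sigma^i_{\rm DP})^2+4\beta$. Then

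$$\frac{J^\lambda}{J^{\rm opt}_T}\le1+O\Big(\epsilon^2+\frac{\log T}{T}\Big).$$

*Proof.* See App. F. ∎

Following [1], an agent's *cost of privacy* is its long-run cost per stage minus that of the non-private equilibrium. We take the former as an upper limit.

**Corollary 2.** Suppose Assumptions 1 and 2 hold, and either $r=0$ or Assumption 3 holds. Suppose the non-private costs per stage converge to limits $\bar J^i_{\rm NP}$. Then at least one of the following holds.

(a) The non-private equilibrium is already efficient: for some nonzero $\mu\in\mathbb R^N_{\ge0}$, $\sum_i\mu_i\bar J^i_{\rm NP}\le\sum_i\mu_i\bar J^i(\pi)$ for every target $\pi$.

(b) For some target and all sufficiently large $\sigma$, the dither of Thm. 1 makes every agent's cost of privacy strictly negative.

*Proof.* See App. G. ∎

### B. Why Does Efficiency Require Privacy?

For the converse we allow more general noise and information. In a *Gaussian scheme*, $(d_{\rm in},d,v)$ has an arbitrary Gaussian law. Each agent observes $y$ and may also have private linear measurements of the current state, with Gaussian noise. All these noises are jointly Gaussian and independent of $w$. Let $\mathcal F^i_t$ be Agent $i$'s information at time $t$ along the equilibrium.

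**Theorem 2.** Suppose Assumption 1 holds, and evaluate (4) at the optimal target. There are $C,\kappa>0$ such that every affine Nash equilibrium of every Gaussian scheme satisfies the following.

(a) For every $i$,
$$\sum_{t<T}\mathbb E\big|\Gamma^i\big(\mathbb E[x_t\mid\mathcal F^i_t]-\mathbb Ex_t\big)\big|^2\le C\big(1+\max\{\mathcal R,0\}\big).$$

(b) If $\Gamma^i\ne0$ for some $i$, and $\operatorname{tr}\operatorname{Cov}(v)\le n(T+1)\sigma^2$ with $\sigma\ge1$, then $\mathcal R\ge\kappa T/\sigma^2-C$.

(c) If $\Pi^ip^i\neq0$ for some $i$, then $\mathcal R\ge\kappa\log T-C$.

(d) If $\Gamma^iXL^\top\neq0$ for some $i$, $d=0$, and there are no private measurements, then $\mathcal R\ge\kappa T-C$.

*Proof.* See App. H. ∎

By (a), the regret bounds how well any agent can predict the fluctuations of its own marginal cost. Some restriction on the agents' information is therefore unavoidable in this class. By (d), output noise alone cannot achieve efficiency.

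**Proposition 2.** Let $N\ge2$ and $m\le n$, and fix $\lambda$, $X_0$ and $\Sigma_w$. For Lebesgue-almost every $(A,B,Q^i,R^{ij},r)$ with all $Q^i,R^{ij}\succ0$, Assumptions 1–3 hold, and the optimal target has $\Pi^ip^i\ne0$ and $\Gamma^iXL^\top\neq0$ for every $i$.

*Proof.* See App. I. ∎

For almost every such game, with $T\ge n+1$ and a common noise variance $\sigma^2\ge\max\{1,4\beta\}$, the least regret over dithers and affine equilibria therefore satisfies

$$\kappa\Big(\frac T{\sigma^2}+\log T\Big)-C\;\le\;\inf\mathcal R\;\le\;C\Big(\frac T{\sigma^2}+\log T\Big).$$

## V. Numerical Example

Let $N\ge2$ agents regulate one scalar state, which one of them releases. Take $A=1$, $B=(1,\dots,1)$, $r=0$, $X_0=\Sigma_w=1$, $Q^i=1$, $R^{ii}=N^2$ and $R^{ij}=0$ for $j\neq i$. All values below are long-run costs per agent and per stage, computed in closed form.

With equal weights, the cooperative optimum is $\varphi=(1+\sqrt5)/2$. Without privacy, (3) reduces to $Z\mapsto1+Z(Z+N^2)/(N+Z)^2$. This map is increasing on $[1,N]$, and its iterates from $Z=1$ converge to the positive root of $Z^2(2N-1+Z)=(N+Z)^2$. That root is the equilibrium cost, and it grows like $\sqrt{N/2}$.

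With output noise and no dither, all strategies cost at least the Kalman prediction variance $(1+\sqrt{1+4\sigma^2})/2$.

With dither, take $\mathbf k\to0$ in App. C. Then $\mathbf S=0$, $\|\mathbf X\|\le\varphi$, and $\operatorname{Cov}(\xi)\preceq\varphi^2(\sigma^2-3\varphi^2)^{-1}I$. With $P_1=(1,\dots,1)^\top/N$, the trajectory formed by each column of $\mathbf X$ and $\mathbf K+\mathbf P$ costs at most $\varphi+1=\varphi^2$. For $\sigma^2>4\varphi^2$, the equilibrium cost is thus at most $\varphi+\varphi^4/(\sigma^2-3\varphi^2)$.

For $N=50$, these formulas give:

| | $\sigma=5$ | $\sigma=10$ | $\sigma=20$ |
|---|---|---|---|
| Non-private equilibrium | 5.42 | 5.42 | 5.42 |
| Output noise only, any strategies | ≥ 5.52 | ≥ 10.51 | ≥ 20.50 |
| Output noise and dither, unique equilibrium | ≤ 2.02 | ≤ 1.70 | ≤ 1.64 |
| Non-private cooperative optimum | 1.62 | 1.62 | 1.62 |

## VI. Conclusion and Future Work

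When privacy noise is correlated with a hidden actuator dither, strong privacy makes the unique equilibrium of a generic convex LQ game nearly as good as non-private cooperation. The remaining regret has order $T/\sigma^2+\log T$, and no Gaussian scheme with an affine equilibrium improves this order.

The construction uses an exact model and a known horizon, and it relies on cancellation between a command and a dither that can both be large. Its sensitivity to model error is open. It is also open whether non-Gaussian noise can achieve efficiency when strategies use the agents' own true states.

## Appendix

### A. Basic Estimates

Since $\|F^j\|\le C\rho^j$, we have $\|\mathbf F^{-1}\|,\|\mathbf H^i\|\le C$. The linear part of the map $(x,a)\mapsto g^i$ in (7) also has norm at most $C$.

Let $g^{i,\pi}$ be (7) along the target trajectory, and let $z_t=x^\pi_t-x^\circ=-F^tx^\circ+\sum_{s\le t}F^{t-s}w_s$. Summing geometric series gives

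$$g^{i,\pi}=\mathbb Eg^{i,\pi}+\boldsymbol\Psi^iw,\qquad\|\boldsymbol\Psi^i_{ts}\|\le C\rho^{|t-s|}. \tag{9}$$

Substitute $\mathbb E[z_\tau\mid w_{0:t}]=F^{\tau-t}z_t$ in (7) and extend the sum to infinity. Comparison with (4) gives

$$\big|\mathbb E[g^{i,\pi}_t\mid w_{0:t}]-p^i-M^iz_t\big|\le C\rho^{T-t}(1+|z_t|). \tag{10}$$

Since $\mathbb Ez_t=-F^tx^\circ$, it follows that

$$\textstyle\sum_t|\mathbb Eg^{i,\pi}_t-p^i|^2\le C. \tag{11}$$

### B. Proof of Lemma 1

Block $t$ of the map $y\mapsto\mathbf Ay-\mathbf B\gamma(y)$ is $y_t$ plus a Borel function of $y_{0:t-1}$. The map therefore has a causal Borel inverse. Let $\phi$ be $\gamma$ composed with this inverse. By (5), this proves the first claim.

Suppose Agent $i$ deviates, and set $h=u-\gamma(y)$. Then $h_t=\Pi^ih_t$, and $h_t$ is a function of $\eta_{0:t}$ by the first claim applied to the new profile. Also $\mathbf Ay-\mathbf B\gamma(y)=\eta+\mathbf Bh$, which gives (8). Conversely, given $h$, the agent can compute $\eta_t=y_t-Ay_{t-1}-B(\gamma_{t-1}(y)+h_{t-1})$ recursively, and so can implement $h$.

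For $\gamma^\star$ we have $\mathbf Ay-\mathbf B\gamma^\star(y)=\mathbf X^{-1}(y-\bar x)$, so $\phi(\eta)=\bar a+\mathbf K\eta$. The deviation gives $\Delta a=(I+\mathbf K\mathbf B)h$ and $\Delta x=\mathbf A^{-1}\mathbf B\Delta a=\mathbf X\mathbf Bh$. Hence $\Delta c=\Delta a-\mathbf L\Delta x=\mathbf Dh$.

### C. Proof of Lemma 2

*Steering.* By controllability, choose $P_1,\dots,P_n$ with $\sum_{l=1}^nA^{l-1}BP_l=I$, and set $P_l=0$ for $l>n$. Let $S_j=\sum_{l>j}A^{l-j-1}BP_l$, so that $S_0=I$ and $S_j=AS_{j+1}+BP_{j+1}$. Define $\mathbf P_{ts}=P_{s-t}$ and $\mathbf S_{ts}=S_{s-t}$ for $s>t$, with all other blocks zero. Both matrices are banded, so their norms are at most $C$.

By the recursion for $S_j$, the block rows $t\ge1$ of $\mathbf A\mathbf S-\mathbf B\mathbf P$ equal those of $-I$. Hence, for every vector $\xi$,

$$\mathbf A(\mathbf X+\mathbf S)\xi-\mathbf B(\mathbf K+\mathbf P)\xi=\iota\big((\mathbf X+\mathbf S)\xi\big)_0. \tag{12}$$

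*The noise.* Let $\mathbf M=(\mathbf X+\mathbf S)\mathbf W\mathbf X^\top$. Choose $\beta>0$, independent of $T$ and the plan, with $\|\mathbf M\|\le\beta$. Consider the compact convex set of symmetric matrices with $\mathbf V-3\beta I\preceq\Sigma\preceq\mathbf V+2\beta I$. On this set $\Sigma\succeq\beta I$, so $0\preceq\mathbf M\Sigma^{-1}\mathbf M^\top\preceq\beta I$. The continuous map

$$\Sigma\mapsto\mathbf V-\mathbf M-\mathbf M^\top-\mathbf M\Sigma^{-1}\mathbf M^\top$$

thus sends the set into itself. By Brouwer's theorem it has a fixed point $\Sigma$, which satisfies $(\Sigma+\mathbf M)\Sigma^{-1}(\Sigma+\mathbf M)^\top=\mathbf V$. In particular, $\Sigma+\mathbf M$ is invertible. Define

$$\zeta=\Sigma(\Sigma+\mathbf M)^{-1}v,\qquad\xi=\mathbf W\mathbf X^\top\Sigma^{-1}\zeta.$$

Then $\operatorname{Cov}(\zeta)=\Sigma$ and $v=\zeta+(\mathbf X+\mathbf S)\xi$. The dither is

$$d=-\mathbf K\mathbf X^{-1}\zeta-(\mathbf K+\mathbf P)\xi,\qquad d_{\rm in}=-\big((\mathbf X+\mathbf S)\xi\big)_0.$$

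*Verification.* By (5) and (12), $\eta=w+(\mathbf A-\mathbf B\mathbf K\mathbf X^{-1})\zeta=w+\mathbf X^{-1}\zeta$. This proves (i).

Under $\gamma^\star$ we have $u=\bar a+\mathbf K\eta$. Using (12) again,

$$a=\bar a+\mathbf K(w-\xi)-\mathbf P\xi,\qquad x=\bar x+\mathbf X(w-\xi)-\mathbf S\xi. \tag{13}$$

Now $\operatorname{Cov}(\xi,\eta)=\mathbf W=\operatorname{Cov}(w,\eta)$, so $w-\xi$ is uncorrelated with $\eta$. Since $\mathbf W$ is block diagonal, $\xi_{\ge t+1}$ is uncorrelated with $\eta_{0:t}$. By (13), $(x_{\ge t},a_{\ge t})$ is an affine function of $w-\xi$ and $\xi_{\ge t+1}$. All variables are jointly Gaussian, so (ii) follows.

Finally, (13) is the nominal trajectory minus the independent centered term $((\mathbf X+\mathbf S)\xi,(\mathbf K+\mathbf P)\xi)$. Since $\Sigma\succeq\frac14\sigma^2I$, we have $\operatorname{Cov}(\xi)=\mathbf W\mathbf X^\top\Sigma^{-1}\mathbf X\mathbf W\preceq C\sigma^{-2}I$. This proves (iii).

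### D. Proof of Lemma 3

*Existence.* Consider a deviation of Agent $i$ with finite cost. Since $Q^i,R^{ii}\succ0$, the signals $y$ and $u^i$ are square integrable, and hence so is $h$. By Lemma 1 and (6), the cost changes by at least $2\,\mathbb E\langle h,\mathbf D^\top g^i\rangle$, with $g^i$ evaluated under $\gamma^\star$.

The matrix $\mathbf D^\top$ is block upper triangular. By (7), $(\mathbf D^\top g^i)_t$ is therefore a function of $(x_{\ge t},a_{\ge t})$, and it is independent of $h_t$ by Lemma 2(ii). The expectation equals $\langle\mathbb Eh,\mathbf D^\top\bar g^i\rangle$, which is zero because the plan is balanced.

*Uniqueness.* Let $u^\star=\bar a+\mathbf K\eta$, and let $u=\phi(\eta)$ be generated by any equilibrium. Finite costs make $u$ square integrable. The difference of the offsets is

$$e=c-c^\star=(I-\mathbf L\mathbf A^{-1}\mathbf B)(u-u^\star),$$

an invertible causal transformation of $u-u^\star$. We show by backward induction on $s$ that the *whole* vector $e$ is almost surely a function of $\eta_{0:s}$. This holds for $s=T-1$.

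Assume it for some $s\ge0$. Since $\eta$ has a positive density, there is a Borel map $\psi$ with

$$\phi(\omega)=\bar a+\mathbf K\omega+\psi(\omega_{0:s})\quad\text{for Lebesgue-almost every }\omega. \tag{14}$$

Let $h$ be a bounded Borel function of $\eta_{0:s}$, supported on Agent $i$'s coordinates at times $t\ge s$. The map $\omega\mapsto\omega+\mathbf Bh(\omega_{0:s})$ fixes $\omega_{0:s}$ and preserves Lebesgue measure. Thus (14) holds almost surely at $\eta+\mathbf Bh$. By (8), the deviation changes $u$ by $(I+\mathbf K\mathbf B)h$, and so changes $c$ by $\mathbf Dh$.

The same is true for every real multiple of $h$, so equilibrium and (6) imply $\mathbb E\langle\mathbf Dh,g^i\rangle=0$. Subtracting the corresponding identity for $\gamma^\star$ gives $\mathbb E\langle h,\mathbf D^\top\mathbf H^ie\rangle=0$. Since $h$ and $i$ are arbitrary and $e$ is a function of $\eta_{0:s}$, we get $(\boldsymbol\Phi e)_{\ge s}=0$ almost surely.

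If $s\ge1$, regularity makes $e_{\ge s}$ a linear function of $e_{0:s-1}$, which depends only on $\eta_{0:s-1}$. This is the induction step. At $s=0$ we obtain $\boldsymbol\Phi e=0$, so $e=0$.

### E. Proof of Lemma 4

*Step 1: the non-private equilibrium is a balanced and regular plan.* Write its offset as $c=\bar c^{\rm NP}+\mathbf k^{\rm NP}w$. Adding a deterministic $h$ to its feedback law changes $c$ by $\mathbf Dh$, so the equilibrium property gives balance. Telescoping with (3), the part of $\ell^i$ that is quadratic in $h$ is

$$h^\top\mathbf D^\top\mathbf H^i\mathbf Dh=\sum_t\Big(h_t^\top(R^i+B^\top Z^i_{t+1}B)h_t+2h_t^\top E^i_t\,\Delta x_t\Big),$$

where $E_t^i=R^iL_t+B^\top Z^i_{t+1}(A+BL_t)$ and $\Delta x_t$ is linear in $h_{0:t-1}$. By (3), $\Pi^iE^i_t=0$. Hence $\boldsymbol\Phi\mathbf D$ is block upper triangular with the invertible diagonal blocks $\Phi_t$. Since $\mathbf D$ is block lower triangular, each trailing principal submatrix of $\boldsymbol\Phi\mathbf D$ is the product of those of $\boldsymbol\Phi$ and $\mathbf D$. The plan is therefore regular.

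*Step 2: regulation.* For real $\theta$, the plan $(0,\theta\mathbf k^{\rm NP})$ has $\bar g^i=0$ and is balanced. The product of the trailing block minors of $\boldsymbol\Phi$ is a polynomial in $\theta$ that is nonzero at $\theta=1$. The plan is thus regular for all sufficiently small $\theta>0$. Its nominal costs tend to $J^i_T(\pi)$ as $\theta\to0$.

*Step 3: the mean path for tracking.* Let $l$ be the mean non-private input in the game with horizon one, and let $q^i=R^il+B^\top Q^i(Bl-r)$. Then $\Pi^iq^i=0$ by equilibrium, and $q^i\ne0$ by Assumption 3.

By controllability of $(F,B)$, choose $\bar c$ supported on the last $n+1$ stages, with $|\bar c|\le C$, so that $\bar x_{T-1}=0$ and $\bar a_{T-1}=l$. Then $\bar g^i_{T-1}=q^i$. Since $\bar g^i=\mathbb Eg^{i,\pi}+\mathbf H^i\bar c$, (11) gives $\sum_t|\bar g^i_t-p^i|^2\le C$. Therefore, for $s,t<T$,

$$|\bar g_t^i|\le C,\qquad|\bar g^i_{\ge s}|\ge\max\big\{|q^i|,\ |p^i|\sqrt{T-s}-C\big\}\ge\kappa\sqrt{T-s}. \tag{15}$$

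*Step 4: balancing.* Let $B^+$ be a left inverse of $B$. Given any plan with $f_{T-1}=0$ and all $\bar g^i_{T-1}\neq0$, where $f=f(\bar c,\mathbf k)$, define

$$\mathbf C(\bar c,\mathbf k)_{ts}=-\sum_i\frac{\bar g^i_t\,(\Pi^if_{s-1})^\top B^+}{|\bar g^i_{\ge s}|^2},\qquad1\le s\le t<T, \tag{16}$$

with all other blocks zero. Because $\Pi^i\Pi^j=0$ for $j\ne i$,

$$\Pi^i\sum_{t\ge s}B^\top\mathbf C_{ts}^\top\,\bar g^i_t=-\Pi^if_{s-1}.$$

Hence $(\bar c,\mathbf k+\mathbf C(\bar c,\mathbf k))$ is balanced.

Take $\bar c$ from Step 3 and $\mathbf k_0=\mathbf C(\bar c,0)$. By (15), $\|(\mathbf k_0)_{ts}\|\le C/(T-s)$, so $\|\mathbf k_0\|_F^2\le C\log T$. Hardy's inequality [14] states that $\sum_j\big(j^{-1}\sum_{k\le j}|\alpha_k|\big)^2\le4\sum_j\alpha_j^2$. Applied to $\mathbf k_0^\top$ in reversed time, it gives $\|\mathbf k_0\|\le C$. By (6) and (9), the nominal cost differs from $J^i_T(\pi)$ by

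$$2\langle\mathbb Eg^{i,\pi},\bar c\rangle+2\operatorname{tr}(\boldsymbol\Psi^i\mathbf W\mathbf k_0^\top)+\mathbb E[c^\top\mathbf H^ic].$$

In absolute value, these terms are at most $C$, $C\sum_{s<T}(T-s)^{-1}$ and $C(1+\|\mathbf k_0\|_F^2)$. Each is $O(\log T)$.

*Step 5: regularity for tracking.* Set

$$\bar c_\theta=(1-\theta)\bar c+\theta\bar c^{\rm NP},\qquad\mathbf k_\theta=\theta\mathbf k^{\rm NP}+\mathbf C(\bar c_\theta,\theta\mathbf k^{\rm NP}).$$

The block $f_{T-1}$ is affine in $\bar c$ and does not depend on $\mathbf k$. It vanishes at $\theta=0$ and $\theta=1$, and hence for all $\theta$. The denominators in (16) are polynomials in $\theta$. They are nonzero at $\theta=0$ by (15), and at $\theta=1$ by Assumption 3.

We thus have a rational family of balanced plans joining $(\bar c,\mathbf k_0)$ to $(\bar c^{\rm NP},\mathbf k^{\rm NP})$. The product of the trailing block minors is rational in $\theta$ and nonzero at $\theta=1$, so it has finitely many zeros. For sufficiently small $\theta>0$ the plan is regular, and by continuity the bounds on $\|\mathbf k_0\|$ and on the costs increase by at most one.

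### F. Proof of Cor. 1

Let $\pi$ be the optimal target. Consider any square-integrable trajectory in which $d_{\rm in}$ is independent of $w$, and $a_t$ depends only on $w_{0:t}$ and on noise independent of $w$. Put

$$\Lambda=\mathbb E|x-x^\pi|^2+\mathbb E|a-a^\pi|^2.$$

Expand $\ell^\lambda$ about the target trajectory in the variables $(d_{\rm in},c)$. The expected quadratic term is at least $\kappa\Lambda$, since $Q^\lambda,R^\lambda\succ0$. By (10) and $p^\lambda=0$, $M^\lambda=0$, the expected linear term in $c$ has magnitude at most $C\sqrt\Lambda$. The same bound holds for the linear term in $d_{\rm in}=x_0-x^\pi_0$, whose coefficient is a function of $w$ with bounded mean. Hence

$$J^\lambda-J^\lambda_T(\pi)\ge\kappa\Lambda-C. \tag{17}$$

Applied to the optimal controller, (17) gives $J^\lambda_T(\pi)\le J_T^{\rm opt}+C$. Thm. 1(b) now bounds the regret. The ratio bound follows from $J^{\rm opt}_T\ge T\operatorname{tr}(Q^\lambda\Sigma_w)$ and $\sigma^i\ge b^i\mathcal Q^{-1}(\delta^i)/\epsilon^i$.

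### G. Proof of Cor. 2

Let $\mathcal U\subset\mathbb R^N$ be the open set of vectors that strictly exceed $\bar J(\pi)$ in every coordinate for some target $\pi$. We first show that $\mathcal U$ is convex.

Mix the stationary laws of $(x,a)$ under two targets. The mixture has a mean $(x^\circ,a^\circ)$ with $x^\circ=Ax^\circ+Ba^\circ$, and a covariance $\Omega$ with $\Omega_{xx}=[A\ B]\,\Omega\,[A\ B]^\top+\Sigma_w$. Put $L=\Omega_{ax}\Omega_{xx}^{-1}$. Then $\Omega_{aa}\succeq L\Omega_{xx}L^\top$ and $\Omega_{xx}\succeq F\Omega_{xx}F^\top+\Sigma_w$. So $F$ is Schur stable and $X\preceq\Omega_{xx}$. The resulting target costs every agent no more than the mixture does, which proves convexity.

If $\bar J_{\rm NP}\notin\mathcal U$, a separating hyperplane gives (a). Its normal is nonnegative because $\mathcal U$ is closed under increasing coordinates.

Otherwise, some target strictly improves on $\bar J_{\rm NP}$ for every agent. If $r=0$, moving its steady state to zero raises no cost. Under Assumption 3, each agent's stage cost is strictly convex on the steady states, so $p^i$ vanishes at only one of them. A small perturbation then makes every $p^i$ nonzero. In both cases Thm. 1(b) bounds the cost of privacy by $\bar J^i(\pi)-\bar J^i_{\rm NP}+C/\sigma^2$, which is negative for large $\sigma$.

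### H. Proof of Thm. 2

Since $J^{\rm opt}_T\le J^\lambda_T(\pi)$, (17) gives $\mathcal R\ge\kappa\Lambda-C$. It suffices to prove each claim with $\Lambda$ in place of $\mathcal R$.

At an affine equilibrium, $a=\mathbf Gx+\nu$ with $\mathbf G$ causal and $\nu$ independent of $w$. Set $\mathbf X=(\mathbf A-\mathbf B\mathbf G)^{-1}$ and $\mathbf k=(\mathbf G-\mathbf L)\mathbf X$. Then $c-\mathbf kw$ is independent of $w$. With $\Delta g^i=g^i-g^{i,\pi}$, this gives

$$\|\mathbf k\|_F^2\le C\,\mathbb E|c|^2\le C\Lambda,\qquad\mathbb E|\Delta g^i|^2\le C\Lambda.$$

Agent $i$ can add to its command any $h_t=\Pi^ih_t$ that is affine in its equilibrium observations up to time $t$. Indeed, it can recover those observations by subtracting the known effect $\Delta x=\mathbf X\mathbf Bh$. This deviation changes $c$ by $h+\mathbf k\mathbf Bh$, so

$$\mathbb E\langle h+\mathbf k\mathbf Bh,\ g^{i,\pi}+\Delta g^i\rangle=0. \tag{18}$$

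Below, a tilde denotes subtraction of the mean. Thus $\tilde z=\mathbf F^{-1}w$.

*(a)* Take $h_t=\Gamma^i\hat z_t$, where $\hat z_t=\mathbb E[\tilde z_t\mid\mathcal F^i_t]$, and let $Y=\mathbb E|h|^2$. Since $w_{t+1}$ is independent of $\mathcal F^i_t$, the vectors $\hat z_{t+1}-F\hat z_t$ are martingale differences. Their covariances are bounded by $\operatorname{Cov}(\tilde z_{t+1})\preceq CI$. Hence $\|\operatorname{Cov}(h)\|\le C$. The four terms of (18) satisfy

$$\begin{aligned}
\mathbb E\langle h,g^{i,\pi}\rangle&\ge Y-C, &|\mathbb E\langle h,\Delta g^i\rangle|&\le C\sqrt{Y\Lambda},\\
|\mathbb E\langle\mathbf k\mathbf Bh,g^{i,\pi}\rangle|&\le C\sqrt{Y\Lambda},\qquad&|\mathbb E\langle\mathbf k\mathbf Bh,\Delta g^i\rangle|&\le C\Lambda.
\end{aligned}$$

The first follows from (10), and the second from Cauchy–Schwarz. The third uses (9) and Bessel's inequality $\|\operatorname{Cov}(h,w)\|_F^2\le CY$. The fourth uses $\mathbb E|\mathbf k\mathbf Bh|^2\le C\|\mathbf k\|_F^2$. Together they give

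$$Y\le C(1+\Lambda). \tag{19}$$

Part (a) follows because $\mathbb E|\tilde x-\tilde z|^2\le\Lambda$.

*(b)* The vector $y_t$ is $\mathcal F^i_t$-measurable, $v$ is independent of $\tilde z$, and $\operatorname{Cov}(\tilde z_t)\succeq\kappa I$. Therefore

$$\sum_t\mathbb E\langle h_t,\Gamma^i\tilde y_t\rangle=\sum_t\mathbb E\langle\Gamma^i\tilde z_t,\Gamma^i\tilde x_t\rangle\ge\kappa T-C\sqrt{T\Lambda}.$$

The left side is at most $C\sqrt{Y(T\sigma^2+\Lambda)}$. If $\Lambda/T$ is below a sufficiently small constant, then $Y\ge\kappa T/\sigma^2$, and (19) gives the claim. Otherwise $\Lambda\ge\kappa T\ge\kappa T/\sigma^2$.

*(c)* By (11), $\sum_t|\mathbb Eg^i_t-p^i|^2\le C(1+\Lambda)$. For $2^{j+1}\le T$, let $I_j=\{t:2^j\le T-t<2^{j+1}\}$. Let $\mathbf k^{(j)}$ consist of the block columns $t+1$ of $\mathbf k$ with $t\in I_j$. Take $h_t=\Pi^ip^i$ on $I_j$ and zero elsewhere.

Suppose $2^j\ge C(1+\Lambda)$ with $C$ sufficiently large. Then $\langle h,\mathbb Eg^i\rangle\ge\kappa2^j$. The vector $\mathbf k\mathbf Bh$ is supported on the last $2^{j+1}$ stages, so $|\langle\mathbf k\mathbf Bh,\mathbb Eg^i\rangle|\le C2^j\|\mathbf k^{(j)}\|_F$. By (18), $\|\mathbf k^{(j)}\|_F\ge\kappa$. The sets $I_j$ are disjoint, so

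$$C\Lambda\ge\|\mathbf k\|_F^2\ge\kappa\big(\log T-\log(1+\Lambda)-C\big).$$

Since $\log(1+\Lambda)\le\Lambda$, this gives $\Lambda\ge\kappa\log T-C$.

*(d)* Here $a_t=u_t$ is $\mathcal F_t^i$-measurable. With $h$ as in (a), and since $\operatorname{Cov}(\tilde z_t)\to X$ geometrically,

$$\sum_t\mathbb E[h_t\tilde a_t^\top]=\sum_t\Gamma^i\,\mathbb E[\tilde z_t\tilde a_t^\top]=T\,\Gamma^iXL^\top+O\big(1+\sqrt{T\Lambda}\big).$$

The left side has norm at most $C\sqrt{Y(T+\Lambda)}$. Combining this with (19) gives $\Lambda\ge\kappa T-C$.

### I. Proof of Prop. 2

Controllability and full column rank of $B$ hold almost everywhere. The other conditions in Assumptions 2 and 3 require countably many rational functions of the data to be nonzero.

The quantities $\Pi^ip^i$ and $\Gamma^iXL^\top$ are real analytic on the open set of data with $(A,B)$ stabilizable, by the implicit function theorem for the stabilizing Riccati solution. This set is connected, because replacing $A$ by $\theta A$ with $\theta\in[0,1]$ preserves stabilizability.

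Rational functions, and analytic functions on a connected open set, vanish only on null sets unless they vanish identically. It therefore suffices to find, for each function, one point where it is defined and nonzero.

Take $Q^i=I$, $R^{ii}=I$, $R^{ij}=2I$ for $j\ne i$, and $B=[B^1\cdots B^N]$ with $B^\top B=I$. Choose $r$ with every $B^{j\top}r\neq0$.

At $A=0$ we have $\Phi_t=2I$ and $\mathbb Ea_{T-1}=B^\top r/2$. For $j\ne i$, block $j$ of the vector in Assumption 3 is $B^{j\top}r/2\neq0$. The optimal steady-state input has blocks $B^{j\top}r/(3-\lambda_j)$, so block $i$ of $p^i$ is $\frac{\lambda_i-1}{3-\lambda_i}B^{i\top}r\ne0$.

At $A=\theta I$, block row $i$ of $L$ is $-\theta B^{i\top}/(3-\lambda_i)+O(\theta^2)$. Block $(i,i)$ of $\Gamma^iXL^\top$ is then

$$-\theta^2\frac{1-\lambda_i}{(3-\lambda_i)^2}\,B^{i\top}\Sigma_wB^i+O(\theta^3),$$

which is nonzero for small $\theta\neq0$.
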